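# Off-Policy Fitted Q-Evaluation without Completeness: Positivity, Curvature and a Logarithmic Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitted Q-evaluation (FQE) with a differentiable function class estimates an $H$-step policy value from $N$ off-policy transitions with error of order $H^2/\sqrt N$, provided the class is closed under the Bellman operator. The theory behind this result also contains a coverage condition and a positivity condition. We ask whether these two can replace completeness. We impose them on differences of functions in the class, and we consider time-homogeneous MDPs with realizable Q-functions and rewards bounded away from zero. FQE with a capped output then has error $O(1+H/\log N)$ once $N$ exceeds a fixed polynomial in $H$. For a class of small curvature $\kappa$, the error is at most of order $\min\{e^{O(\kappa H)}H^2\sqrt{\log N/N},\ \kappa H/\log N\}$ when $\kappa\ge1/H$. We prove corresponding lower bounds for all estimators, using smooth classes with two parameters. The minimax rate of this parametric problem is therefore logarithmic over an exponentially long range of sample sizes. Without positivity, the error stays of order $H$ until $N$ is exponential in $H$, even at curvature $O(1/H)$.

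## 1 Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from data logged under another policy. FQE does this by repeated regression. Zhang, Zhang, Ni and Wang (2022) analyzed FQE for differentiable classes in time-homogeneous MDPs. The leading term of their bound depends on the class only through its tangent spaces, and curvature enters at higher order.

Their analysis assumes policy completeness: the Bellman operator maps the class into itself. They motivate this by the exponential lower bound of Wang, Foster and Kakade (2021). They also state two conditions on the tangent spaces, called Data Coverage and Positivity. The second is used only to sharpen the leading term.

Unlike completeness, these two conditions involve only the class and the logged distribution. This raises a question. *Can coverage and positivity take the place of completeness for a nonlinear class, and at what rate?*

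Positivity makes regression preserve order. It does not make regression nonexpansive, so small errors can still grow geometrically. However, in a time-homogeneous MDP the class contains the Q-function for every remaining horizon, and these functions form an increasing ladder. An iterate that drifts away from one rung is held back by the next. The resulting error is a slow drift in time, whose speed is set by the curvature of the class.

We prove three results.

1. **Upper bound.** Under realizability, a reward floor and global versions of the two conditions, FQE drifts by one time step in every $\Omega(\log N)$ iterations, or every $\Omega(\kappa^{-1}\log N)$ iterations at curvature $\kappa$. Any fixed accuracy for $v_\pi/H$ is reached with $\tilde O(H^2)$ transitions. For $\kappa=O(1/H)$ we recover the rate $\tilde O(H^2/\sqrt N)$.
2. **Lower bound.** The minimax error is $\Theta(\kappa H/\log N)$ for $H^5\le N\le e^{c\kappa H}$. In the root-$N$ regime, every estimator pays a factor $e^{\Omega(\kappa H)}$.
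3. **Necessity.** If either positivity or the reward floor is removed, every estimator has error $\Omega(H)$ for all $N\le e^{cH}$.

## 2 Related Work

**OPE under completeness.** Duan and Wang (2020) proved minimax bounds for linear FQE, and the positivity condition appears in their analysis. Zhang et al. (2022) extended the theory to differentiable classes. Wang, Qi and Wong (2024) refined the horizon dependence for linear and sieve models. All three assume completeness.

**OPE under realizability.** Wang, Foster and Kakade (2021) showed that constant additive accuracy can require exponentially many samples in a layered MDP. Our constructions borrow their device of placing an amplifying state just outside the data. Perdomo et al. (2023), Amortila et al. (2026) and Li and Jiang (2026) give instance-dependent guarantees under realizability, the last for general classes. Their coefficients need not be polynomial in the horizon. Other guarantees use a quantitative relaxation of completeness (Zanette, 2023) or conditions on density ratios (Xie and Jiang, 2021; Tkachuk et al., 2025; van der Laan and Kallus, 2026). We allow infinite density ratios.

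**Stable approximators.** Fitted iteration can diverge even when the value function is realizable (Tsitsiklis and Van Roy, 1996). It is stable for averagers, which preserve order and are nonexpansive (Gordon, 1995). It remains stable when extrapolation is sufficiently limited (Zanette et al., 2019). Our regression step may expand errors by a constant factor at every iteration.

**Rotation numbers.** Our block argument is modeled on the classical proof that the rotation number of a monotone circle map is continuous. Logarithmic moduli of continuity are known in related settings (Craig and Simon, 1983; Gorodetski and Kleptsyn, 2024). The lattice comparison for least squares follows Topkis (1978).

| Work | Class | Key assumption | Result |
|---|---|---|---|
| Zhang et al. (2022) | Differentiable | Completeness | Leading error $H^2/\sqrt N$ |
| Gordon (1995) | Averagers | Nonexpansive fitting | Errors accumulate additively |
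| Wang, Foster and Kakade (2021) | Linear, layered | Realizability, coverage | Exponential sample lower bound |
| Li and Jiang (2026) | General | Realizability | Bound in terms of learned weights |
| **This paper** | General | Realizability, one-sided coverage, reward floor | Minimax error $\Theta(\kappa H/\log N)$ for $H^5\le N\le e^{c\kappa H}$ |

## 3 Preliminaries

**Markov decision process.** Let $\mathcal X=\mathcal S\times\mathcal A$. The transition kernel $p$ and the deterministic reward $r:\mathcal X\to[0,1]$ do not depend on time. For the target policy $\pi$, define
$$(Pg)(x)=\iint g(s',a')\,\pi(da'|s')\,p(ds'|x),\qquad q_t=\sum_{j<t}P^jr .$$
Thus $q_t$ is the Q-function with $t$ steps remaining, and $q_0=0$. Given the initial distribution $\xi$, write $\xi(g)=\iint g(s,a)\pi(da|s)\xi(ds)$. The policy value is $v_\pi=\xi(q_H)$.

**Off-policy evaluation.** We know $\pi$ and $\xi$, and we observe $K$ independent episodes of length $H$ from a behavior policy. They give $N=KH$ transitions $(x_n,r(x_n),s_n')$, listed chronologically within each episode. Let $\bar\mu$ be the behavior policy's state-action distribution, averaged over the $H$ steps. Write $\langle u,w\rangle_N=N^{-1}\sum_nu_nw_n$, with associated norm $\|\cdot\|_N$, where functions are evaluated at $x_n$. The regression targets built from a function $g$ are
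$$y(g)_n=r(x_n)+\int g(s_n',a)\,\pi(da|s_n').$$

## 4 Fitted Q-Evaluation with a Capped Output

Let $\mathcal F$ be the function class and let $\mathcal W=\{(f-g)_+:f,g\in\mathcal F\}$. We consider two fitting rules. The first is ordinary FQE:
$$\hat q_{t+1}\in\arg\min_{f\in\mathcal F}\|f-y(\hat q_t)\|_N^2. \tag{LS}$$
The second needs one assumption fewer. With $g_0=0$, it takes
$$(\hat q_1,\dots,\hat q_H)\in\arg\min_{g_1,\dots,g_H\in\mathcal F}\ \max_{0\le t<H}\ \sup_{w\in\mathcal W}\frac{|\langle w,\,g_{t+1}-y(g_t)\rangle_N|}{\|w\|_\infty+N^{-1/2}}. \tag{R}$$

> **Algorithm 1.**
> 1. Set $\hat q_0=0$ and compute $\hat q_1,\dots,\hat q_H$ by (LS) or (R).
> 2. Return $\hat v_\pi=\max\big\{0,\ \min_{0\le t\le H}[\xi(\hat q_t)+H-t]\big\}$.

The cap uses the fact that the last $H-t$ steps earn at most $H-t$. The output equals the usual $\xi(\hat q_H)$ whenever that number is nonnegative and successive estimates increase by at most one. There are no tuning parameters, and $\hat v_\pi\in[0,H]$.

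## 5 Assumptions

**Assumption 5.1 (Compactness).** *$\mathcal F$ is a set of bounded measurable functions that is compact in the supremum norm.*

This holds for a differentiable class with compact parameter and feature spaces. It ensures that the minima in Section 4 are attained.

**Assumption 5.2 (Realizability).** *$q_t\in\mathcal F$ for $t=0,\dots,H$.*

As in Zhang et al. (2022), one class serves all stages and represents each $q_t$ on all of $\mathcal X$.

**Assumption 5.3 (Reward floor).** *$r\ge\rho$ for some $\rho>0$.*

This is not a normalization, because adding a constant to $r$ can destroy realizability.

**Assumption 5.4 (One-sided coverage).** *There is $L\ge1$ such that*
$$\|(f-g)_+\|_\infty\le L\,\|(f-g)_+\|_{L^2(\bar\mu)}\qquad\text{for all }f,g\in\mathcal F.$$

**Assumption 5.5 (Lattice property, used only for (LS)).** *For $f,g\in\mathcal F$, each of $\min(f,g)$ and $\max(f,g)$ agrees $\bar\mu$-almost everywhere with a member of $\mathcal F$.*

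**Remark on coverage and positivity.** Let $\Pi$ be the $L^2(\bar\mu)$ projection onto a tangent space of a $d$-parameter class. Its kernel is $k(x,x')=\nabla f(x)\Sigma^{-1}\nabla f(x')^\top$, where $\Sigma$ is the second-moment matrix of the gradient. The two conditions of Zhang et al. (2022) say that $k(x,x)\le C_2d$ and $k\ge0$. For a tangent vector $g$ they give
$$g(x)=\mathbb E_{\bar\mu}[k(x,\cdot)g]\le\mathbb E_{\bar\mu}[k(x,\cdot)g_+]\le\sqrt{C_2d}\,\|g_+\|_{L^2(\bar\mu)} .$$
They also give $|g|\le\Pi|g|$. Since $\Pi$ does not increase norms, $|g|=\Pi|g|$ almost everywhere. So under their conditions the tangent spaces satisfy Assumptions 5.4 and 5.5. We make the stronger requirement that $\mathcal F$ itself does.

**Definition 5.6 (Curvature).** $\mathcal F$ has curvature at most $\kappa$ if, for all $f,g\in\mathcal F$ and $\alpha\in[0,1]$,
$$\operatorname{dist}_\infty\big((1-\alpha)f+\alpha g,\ \mathcal F\big)\le\kappa\,\alpha(1-\alpha)\|f-g\|_\infty^2 .$$

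Suppose that $\Theta$ is convex, $\|\theta-\theta'\|_2\le A\|f_\theta-f_{\theta'}\|_\infty$, and $\|\nabla_\theta^2f\|\le B$ in operator norm. Taylor's theorem then gives curvature at most $A^2B/2$.

**Notation.** Let $\mathcal N$ be the size of a smallest $1/(2N)$-net of $\mathcal F$ in the supremum norm, with centers in $\mathcal F$. For $\delta\in(0,1)$ put
$$\Lambda=\log\frac{3H\mathcal N^2}{\delta},\qquad \varepsilon=384\,L^2H\sqrt{\frac{\Lambda}{N}} .$$
A $d$-parameter class with polynomially bounded diameter and gradients has $\Lambda=O(d\log(N/\delta))$. Define
$$\Phi(a,\eta)=\min\Big\{\eta He^{aH},\ \frac{aH}{\log(1+a/\eta)}\Big\},\qquad\Phi(0,\eta)=\eta H .$$
This function is nondecreasing in both arguments. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 6 Error Bounds without Completeness

### 6.1 Estimation Error as a Shift in Time

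Extend $q_t$ to real times by linear interpolation: $q_{t+\alpha}=q_t+\alpha P^tr$ for $\alpha\in[0,1]$. The Bellman operator is affine and $\rho\le P^tr\le1$. Hence, for all real $\sigma'\ge\sigma\ge0$,
$$r+Pq_\sigma=q_{\sigma+1},\qquad \rho(\sigma'-\sigma)\le q_{\sigma'}-q_\sigma\le\sigma'-\sigma. \tag{1}$$
Every time shift of the true sequence therefore solves the Bellman recursion. Integer shifts stay in $\mathcal F$, and fractional shifts nearly do:
$$\operatorname{dist}_\infty(q_\sigma,\mathcal F)\le\kappa\operatorname{dist}(\sigma,\mathbb Z),\qquad0\le\sigma\le H. \tag{2}$$
We trap the fitted sequence between an earlier and a later copy of the true one.

### 6.2 Finite-Sample Upper Bound

**Theorem 6.1.** *Let Assumptions 5.1–5.4 hold. Run Algorithm 1 with rule (R), or with rule (LS) if Assumption 5.5 also holds. With probability at least $1-\delta$, both of the following hold.*

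*(i) Curvature-free bound: if $\varepsilon<\rho$, then*
$$|\hat v_\pi-v_\pi|\le1+\frac{2H\log(8L)}{\log(\rho/\varepsilon)} .$$

*(ii) Curvature-aware bound: if $\mathcal F$ has curvature at most $\kappa\le\rho/2$, then*
$$|\hat v_\pi-v_\pi|\le8L\,\Phi\big(4\kappa/\rho,\ \varepsilon/\rho\big).$$

**Proof outline.** If the regression targets lie below a member of $\mathcal F$ up to noise, the fit lies below that member up to $\varepsilon$. By (1) and (2), one iteration then turns a fractional time shift $\alpha$ into at most $(1+4\kappa/\rho)\alpha+\varepsilon/\rho$. Just before the shift passes one, we round it up to an integer. The approximation error (2) vanishes there, so the growth restarts from the noise level. Counting restarts gives the bound. Appendix A has the details.

**Remarks.** By (i), the error is at most $1+\gamma H$ as soon as
$$N\ge(384L^2H/\rho)^2\,\Lambda\,(8L)^{4/\gamma}.$$
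This is nearly quadratic in $H$ for each fixed $\gamma$. Theorem 7.1 shows that the exponential dependence on $1/\gamma$ is necessary. The reward floor enters (i) only through a logarithm, so it may be polynomially small.

### 6.3 Special Cases

**Convex classes.** Here $\kappa=0$, and (ii) gives error $8LH\varepsilon/\rho=O(L^3H^2\sqrt{\Lambda/N}/\rho)$.

**A fixed class scaled by the horizon.** If $\mathcal F=H\mathcal F_1$ and $\mathcal F_1$ has curvature at most $\kappa_1$, we may take $\kappa=\kappa_1/H$. For $H\ge2\kappa_1/\rho$, the preceding bound holds up to the factor $e^{4\kappa_1/\rho}$. Its powers of $H$ and $N$ are those obtained under completeness.

**Generalized linear classes.** Let $f_\theta=g(\theta^\top\phi)$, where $0<b\le g'\le1$, $\phi\ge0$ and $\|\phi\|_1\le A$. Suppose that each standard basis vector occurs as a feature with $\bar\mu$-probability at least $p_0$. Then Assumption 5.4 holds with $L=A/(b\sqrt{p_0})$. Unobserved features may lie outside the convex hull of the observed ones.

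**Nonlinear aggregation.** Suppose that $\Theta$ is a box and each $f_\theta(x)$ is a nondecreasing function of one coordinate of $\theta$. Then Assumption 5.5 holds. Since $(f-g)_+=\max(f,g)-g$, Assumption 5.4 reduces to ordinary two-sided coverage:
$$\|f-g\|_\infty\le L\|f-g\|_{L^2(\bar\mu)}\qquad\text{for all }f,g\in\mathcal F. \tag{3}$$

## 7 Information-Theoretic Lower Bounds

A *hard pair at level $\ell$* consists of two finite MDPs and one $C^\infty$ class with two parameters, such that every estimator has error at least $\ell$ with probability at least $1/4$ in one of the two MDPs. The MDPs differ only in their transitions, and the estimator may know everything else.

**Theorem 7.1.** *Let $H\ge2$ and $N\ge H^2$. There are hard pairs satisfying Assumptions 5.1–5.5 with $\rho=1/8$ at the following levels.*

*(i) Level $cH\log L/\log N$, for any prescribed coverage constant $L\ge12$ with $L\le N\le L^{cH}$.*

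*(ii) Level $c\,\Phi(c\kappa,H/\sqrt N)$, with $L=6$ and any prescribed curvature bound $\kappa\in[1/H,1]$.*

In (ii), the first three derivatives of the class are bounded by absolute constants. Both terms of $\Phi$ are thus necessary. For fixed $L$ and $\rho$, the upper and lower bounds differ only in constants, including the one in the exponent, and in a factor $\sqrt\Lambda$ in the noise level.

**Corollary 7.2 (Logarithmic minimax rate).** *Fix $d\ge2$, $L\ge6$ and $\rho\le1/8$. Consider all problems satisfying Assumptions 5.1–5.4 with $\mathcal N\le N^{3d}$ and curvature at most $\kappa\le\rho/2$. For $H\ge2$ and $H^5\le N\le e^{c\kappa H}$, the smallest error that can be guaranteed with probability $0.9$ is*
$$\Theta\big(\kappa H/\log N\big),$$
*with constants depending only on $d,L,\rho$. Among problems that also satisfy Assumption 5.5, the rate is the same and FQE with the capped output attains it.*

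*Proof.* For small $c$, the range of $N$ forces $\kappa\ge1/H$. Then $\kappa/\varepsilon$ is at least a constant multiple of $N^{1/10}/\sqrt{\log N}$, and Theorem 6.1(ii) gives the upper bound. In Theorem 7.1(ii), the first term of $\Phi$ is at least $H^2$ and the second is at least $c\kappa H/\log N$. The class constructed there has $\mathcal N\le N^6$. ∎

The next theorem shows that neither positivity nor the reward floor can be dropped.

**Theorem 7.3.** *Let $H\ge2$ and $N\le e^{cH}$. There is a hard pair at level $cH$ in each of the following settings.*

*(i) Assumptions 5.1–5.3 and 5.5 hold with $\rho=1/8$, the curvature is at most $C/H$, and Assumption 5.4 is weakened to (3) with $L=C$.*

*(ii) Assumptions 5.1, 5.2, 5.4 and 5.5 hold with $L=12$, and rewards may vanish.*

At curvature $O(1/H)$, the positive parts in Assumption 5.4 therefore decide whether the error is $\tilde O(H^2/\sqrt N)$ or $\Omega(H)$.

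## 8 Summary and Future Work

For time-homogeneous MDPs with a reward floor, global forms of coverage and positivity can replace completeness. Curvature then determines the leading term of the minimax error. The rate is parametric when $\kappa H$ is bounded, and it is logarithmic over a long range when $\kappa H$ is large.

We have not determined the sharp joint dependence on $L$, $\rho$ and $\kappa$. Our lower bounds use two parameters, and one-parameter classes may allow a better rate. We also have no efficient implementation of rule (R) for general classes.

## Appendix A Proof of Theorem 6.1

The error is always at most $H$, and $\Phi(a,\eta)\ge\eta H$. We may therefore assume $\varepsilon\le\rho\le1$, which implies $K\ge4L^2\Lambda$.

### A.1 Concentration

**Lemma A.1.** *Let $\varepsilon_0=3H\sqrt{\Lambda/N}$. With probability at least $1-\delta$, for all $w\in\mathcal W$ and all real $\sigma\in[0,H-1]$,*
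$$|\langle w,\ y(q_\sigma)-q_{\sigma+1}\rangle_N|\le\varepsilon_0\big(\|w\|_\infty+N^{-1/2}\big), \tag{4}$$
$$\|w\|_\infty\le4L\|w\|_N\quad\text{whenever }\|w\|_\infty\ge6L/N. \tag{5}$$

*Proof.* The net of $\mathcal F$ induces a $1/N$-net $\mathcal W_0\subset\mathcal W$ with at most $\mathcal N^2$ elements. Fix a nonzero $w_0\in\mathcal W_0$.

For an integer $0\le s<H$, the terms $w_0(x_n)[y(q_s)_n-q_{s+1}(x_n)]$ are martingale differences bounded by $H\|w_0\|_\infty$. By Lemma D.1, their average is at most $H\|w_0\|_\infty\sqrt{2\Lambda/N}$ in absolute value, except with probability $2e^{-\Lambda}$.

The episode averages of $w_0^2/\|w_0\|_\infty^2$ are i.i.d. and lie in $[0,1]$. Their mean is at least $L^{-2}$ by Assumption 5.4. By Lemma D.2, $\|w_0\|_N\ge\|w_0\|_\infty/(2L)$, except with probability $e^{-K/(4L^2)}\le e^{-\Lambda}$.

The total failure probability is at most $\mathcal N^2(2H+1)e^{-\Lambda}\le\delta$. Outside the failure event, approximate any $w\in\mathcal W$ by a net point. For integer $\sigma$, the left side of (4) is at most
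$$H(\|w\|_\infty+1/N)\sqrt{2\Lambda/N}+H/N\le\varepsilon_0(\|w\|_\infty+N^{-1/2}).$$
Convex combinations give (4) for real $\sigma$. Finally, $\|w\|_N\ge\|w\|_\infty/(2L)-3/(2N)$, which gives (5). ∎

The rest of the proof is deterministic and takes place on this event.

### A.2 One-Step Comparison

**Lemma A.2.** *Let $0\le t<H$, $\sigma\in[0,H-1]$, $e\ge0$ and $f\in\mathcal F$.*

*(a) If $\hat q_t\le q_\sigma+e$ and $q_{\sigma+1}\le f$, then $\hat q_{t+1}\le f+8Le+\varepsilon$.*

*(b) If $\hat q_t\ge q_\sigma-e$ and $q_{\sigma+1}\ge f$, then $\hat q_{t+1}\ge f-8Le-\varepsilon$.*

*Proof.* For (a), let $w=(\hat q_{t+1}-f)_+\in\mathcal W$. If $\|w\|_\infty<6L/\sqrt N$, we are done, because $6L/\sqrt N\le\varepsilon$. Otherwise we claim that
$$\langle w,\ \hat q_{t+1}-y(\hat q_t)\rangle_N\le\tfrac12\|w\|_N^2+2\varepsilon_0\|w\|_\infty. \tag{6}$$

Under (LS), the function $\hat q_{t+1}-w=\min(\hat q_{t+1},f)$ agrees on the sample with a member of $\mathcal F$. By compactness it suffices to check this for a countable dense set of pairs, so it holds for all pairs almost surely. The squared loss of this function is at least that of $\hat q_{t+1}$. Expanding the squares bounds the left side of (6) by $\frac12\|w\|_N^2$.

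Under (R), the true sequence has objective at most $\varepsilon_0$ by (4), and hence so does the minimizer. This bounds the left side of (6) by $2\varepsilon_0\|w\|_\infty$. So (6) holds for both rules.

Since $w\ge0$ and $y(\hat q_t)-y(q_\sigma)\le e$, we obtain
$$\begin{aligned}\|w\|_N^2&=\langle w,\hat q_{t+1}-f\rangle_N\le\langle w,\hat q_{t+1}-q_{\sigma+1}\rangle_N\\&=\langle w,\hat q_{t+1}-y(\hat q_t)\rangle_N+\langle w,y(\hat q_t)-y(q_\sigma)\rangle_N+\langle w,y(q_\sigma)-q_{\sigma+1}\rangle_N\\&\le\tfrac12\|w\|_N^2+e\|w\|_N+4\varepsilon_0\|w\|_\infty .\end{aligned}$$
By (5), $\|w\|_N\le2e+32L\varepsilon_0$. A second use of (5) gives $\|w\|_\infty\le8Le+128L^2\varepsilon_0=8Le+\varepsilon$.

For (b), take $w=(f-\hat q_{t+1})_+$, use the maximum in place of the minimum, and reverse the signs. ∎

### A.3 Counting Restarts

**Lemma A.3.** *Let $n\ge1$ be an integer. Suppose that for all integers $s,t\ge0$ and $1\le i\le n$ with $t+i\le H$,*
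$$\hat q_t\le q_s,\ \ s+i+1\le H\ \Longrightarrow\ \hat q_{t+i}\le q_{s+i+1},$$
$$\hat q_t\ge q_s,\ \ s+i\le H\ \Longrightarrow\ \hat q_{t+i}\ge q_{s+i-1}.$$
*Then $|\hat v_\pi-v_\pi|\le J:=\lceil H/n\rceil$.*

*Proof.* Start from $\hat q_0=q_0$ and split the first $t$ iterations into $\lceil t/n\rceil$ blocks of length at most $n$. The second implication gives $\hat q_t\ge q_{t-\lceil t/n\rceil}$ for every $t\le H$. By (1), $\xi(\hat q_t)+H-t\ge v_\pi-J$ for every such $t$.

For $T=H-J$ we have $T+\lceil T/n\rceil\le H$, so the first implication gives $\hat q_T\le q_H$. Thus $\xi(\hat q_T)+H-T\le v_\pi+J$. Truncation at zero cannot increase the error. ∎

### A.4 Completion of the Proof

**Part (i).** Let $x=\log(\rho/\varepsilon)/\log(8L)$. The claim is trivial if $x<1$. Otherwise put $n=\lfloor x\rfloor\ge x/2$.

Suppose that $\hat q_t\le q_s$. Apply Lemma A.2(a) repeatedly, with $f=q_{s+1},q_{s+2},\dots$. For $i\le n$ in the range of Lemma A.3, this gives
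$$\hat q_{t+i}\le q_{s+i}+\varepsilon\sum_{j<i}(8L)^j\le q_{s+i}+\rho\le q_{s+i+1}.$$
Lemma A.2(b) gives the second implication in the same way. The error is therefore at most $\lceil H/n\rceil\le1+2H/x$.

**Part (ii).** Put $b=\kappa/\rho\le1/2$, $a=4b$ and $\eta=\varepsilon/\rho\le1$. For real $u\ge0$ define
$$\alpha_u=\eta\,\frac{(1+a)^u-1}{a},$$
read as $\eta u$ when $a=0$. Then $\alpha_{u+1}=(1+a)\alpha_u+\eta$. Let $x\ge1$ solve $\alpha_x=1$, and put $n=\lfloor x\rfloor$. In the respective ranges of Lemma A.3, we claim that
$$\hat q_t\le q_s\Rightarrow\hat q_{t+i}\le q_{s+i+\alpha_i},\qquad\hat q_t\ge q_s\Rightarrow\hat q_{t+i}\ge q_{s+i-\alpha_i}. \tag{7}$$

We use induction on $i$, starting from $\alpha_0=0$. For the step from $i$ to $i+1\le n$, put $k=s+i+1$ and $\alpha'=\alpha_i/(1-b)$. Since $(1+b)/(1-b)\le1+a$,
$$\alpha'-\alpha_i=b\alpha',\qquad(1+b)\alpha'+\eta\le\alpha_{i+1}\le1 .$$

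For the upper bound, use (2) to choose $f\in\mathcal F$ within $\rho b\alpha'$ of $q_{k+\alpha'}$. By (1), $f\ge q_{k+\alpha_i}$. Lemma A.2(a), with $e=0$ and $\sigma=k-1+\alpha_i$, gives
$$\hat q_{t+i+1}\le q_{k+\alpha'}+\rho(b\alpha'+\eta)\le q_{k+\alpha_{i+1}} .$$
For the lower bound, choose $f\in\mathcal F$ within $\rho b\alpha'$ of $q_{k-\alpha'}$. Then $f\le q_{k-\alpha_i}$, and Lemma A.2(b) gives
$$\hat q_{t+i+1}\ge q_{k-\alpha'}-\rho(b\alpha'+\eta)\ge q_{k-\alpha_{i+1}}.$$
This proves (7).

We have $\alpha_H\le\eta He^{aH}$ and $H/x\le aH/\log(1+a/\eta)$. Hence $\min\{\alpha_H,H/x\}\le\Phi(a,\eta)$. Also, $\alpha_u/u$ is nondecreasing, by convexity.

Suppose first that $x<H$, so that $H/x\le\alpha_H$. By (7) and Lemma A.3, the error is at most $\lceil H/n\rceil\le4H/x\le4\Phi(a,\eta)$.

Suppose next that $x\ge H$, so that $\alpha_H\le H/x$. Apply (7) from $s=t=0$. The lower half gives $\hat v_\pi\ge v_\pi-\alpha_H$. The upper half gives $\hat q_{H-1}\le q_{H-1}+\alpha_{H-1}$. Lemma A.2(a) with $f=q_H$ then yields
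$$\hat q_H\le q_H+8L\alpha_{H-1}+\varepsilon\le q_H+8L\alpha_H.$$
The error is at most $8L\alpha_H\le8L\Phi(a,\eta)$. ∎

## Appendix B Proof of Theorem 7.1

### B.1 From a Scalar Recursion to a Pair of MDPs

Let $\Theta=[0,H+1]\times[0,3H+1]$ and $0<\omega\le1/(3\sqrt N)$. Let $G$ be smooth on $\Theta$, with $G(t,t)=t$ for $t=0,\dots,H$. Define
$$z_0=0,\qquad z_{t+1}=1+(1+\omega)G(t,z_t),\qquad D_t=z_{t+1}-z_t,\qquad\Delta_t=z_t-t. \tag{8}$$
We require that $D_t\in[1,3]$ for $0\le t\le H$.

Put $Y(t)=G(t,z_t)$ for $t=0,\dots,H$, so that $Y(0)=0$ and $Y(1)=1$. The increments $I_t=Y(t+1)-Y(t)=D_{t+1}/(1+\omega)$ lie in $[3/4,3]$. Continue the sequence with $I_t=I_{H-1}$ for $t\ge H$.

Fix a smooth function $S$ on $[0,1]$ with $0\le S'\le2$, equal to $0$ near $0$ and to $1$ near $1$. We extend $Y$ to real arguments in one of two ways. For $u\in[0,1]$,
$$Y(t+u)=Y(t)+I_tS(u), \tag{9}$$
$$Y(t+u)=Y(t)+I_tu-(I_{t+1}-I_t)(1-u)S(u). \tag{10}$$
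Both extensions are smooth. Under (9), $0\le Y'\le2I_t$ on $[t,t+1]$. Under (10), $|Y'-I_t|+|Y''|+|Y'''|\le C|I_{t+1}-I_t|$ there.

We now define two MDPs, indexed by $\iota\in\{0,1\}$. The actions are $0,1,2$. The target policy always takes action $0$, and the behavior policy is uniform on $\{1,2\}$. The states are the initial state $s_0$ and the states $e_\beta,y_\beta,w_{\beta,k}$, for $\beta\in\{\frac16,\frac13\}$ and $1\le k\le H$. The reward is $r=f_{(1,1)}$.

| Pair $x$ | $f_\theta(x)$ | Next state |
|---|---|---|
| $(s,1)$, any $s$ | $\theta_1/4$ | $e_{1/6}$ or $e_{1/3}$, equally likely |
| $(s,2)$, any $s$; also $(s_0,0)$ | $\theta_2/4$ | $y_{1/3}$ with probability $(1+3\iota\omega)/2$, otherwise $y_{1/6}$ |
| $(e_\beta,0)$ | $\beta\theta_1$ | $e_\beta$ |
| $(y_\beta,0)$ | $\beta G(\theta)$ | $e_\beta$ if $\iota=0$, and $w_{\beta,1}$ if $\iota=1$ |
| $(w_{\beta,k},0)$ | $\beta[Y(\theta_1+k)-Y(k)]$ | $w_{\beta,\min(k+1,H)}$ |

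**Lemma B.1.** *This is a hard pair at level $\Delta_H/8$. It satisfies Assumptions 5.1–5.3 and 5.5 with $\rho=1/8$. Moreover:*

*(a) If each $f_\theta(x)$ is a function of one coordinate, with slope in $[0,A]$, then Assumption 5.4 holds with $L=4\sqrt2A$.*

*(b) If $\|\nabla_\theta f\|_2\le A$, then (3) holds with $L=4\sqrt2A$.*

*(c) If $\|\nabla^2_\theta f\|\le B$, then the curvature is at most $16B$.*

*Proof.* The rewards are $1/4$, $\beta$ and $\beta I_k$, all of which lie in $[1/8,1]$.

We claim that for $t\le H$, $q_t=f_{(t,t)}$ when $\iota=0$ and $q_t=f_{(t,z_t)}$ when $\iota=1$. For the first, third and fifth rows this follows by summing rewards. At $(y_\beta,0)$ the value is $\beta t=\beta G(t,t)$ when $\iota=0$. When $\iota=1$ and $t\ge1$, it is $\beta+\beta[Y(t)-Y(1)]=\beta G(t,z_t)$. In the second row, the mean of $\beta$ is $(1+\iota\omega)/4$. The Bellman equation there gives the value $t/4$ when $\iota=0$ and, by (8), $z_t/4$ when $\iota=1$. This proves realizability. The two policy values are $H/4$ and $z_H/4$.

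On the support of $\bar\mu$, $f_\theta$ equals $\theta_1/4$ or $\theta_2/4$, each with probability $1/2$. Since $\Theta$ is a box, Assumption 5.5 follows. We also get
$$\|(f_\theta-f_{\theta'})_+\|_{L^2(\bar\mu)}=\frac{\|(\theta-\theta')_+\|_2}{4\sqrt2},$$
and the same identity without positive parts. These give (a) and (b). They give (c) by the observation after Definition 5.6.

The data laws differ only in the transition after action $2$, which occurs $N/2$ times in expectation. Each occurrence contributes relative entropy at most the $\chi^2$-divergence $9\omega^2$. The total is at most $9N\omega^2/2\le1/2$, and Lemma D.3 applies. ∎

### B.2 Proof of Part (i)

Take $\omega=1/(4\sqrt N)$ and $\lambda=L/2$. Let $\psi$ be the mollification of $u\mapsto\min\{1,\lambda(u-\omega/4)_+\}$ by a smooth probability density supported in $[-\omega/8,\omega/8]$. Then $\psi$ equals $0$ near $0$ and $1$ near $1$, and
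$$0\le\psi'\le\lambda,\qquad\psi(u)\ge\min\{1,\lambda u/2\}\quad\text{for }u\ge\omega.$$
Set $G(\theta)=\lfloor\theta_2\rfloor+\psi(\theta_2-\lfloor\theta_2\rfloor)$. This is smooth and satisfies $G(t,t)=t$.

We have $D_0=1$. For $t\ge1$, let $u_t$ be the fractional part of $z_t$. Then
$$D_t=1+\psi(u_t)-u_t+\omega G(t,z_t).$$
Inductively $1\le G(t,z_t)\le3H+1$, so $D_t\le3$. Considering $u_t<\omega$ and $u_t\ge\omega$ separately shows that $D_t\ge1$.

Use interpolation (9). All slopes lie in $[0,L/6]$, so Lemma B.1(a) gives coverage constant $L$.

Suppose that $\Delta_t\in[j,j+1)$ for an integer $j$ and a time $t\ge1$. After one step, $\Delta-j\ge\omega$. Each further step either multiplies $\Delta-j$ by at least $L/4$ or takes it to at least $1$. The integer part of $\Delta$ therefore increases at least once in every
$$m=1+\Big\lceil\frac{\log(4\sqrt N)}{\log(L/4)}\Big\rceil\le C\frac{\log N}{\log L}$$
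steps. If $N\le L^{cH}$ with $c$ small, then $m\le H/2$. Hence $\Delta_H\ge\lfloor(H-1)/m\rfloor\ge H/(4m)$. ∎

### B.3 Proof of Part (ii)

**The class.** Let $c_0$ be a small absolute constant. Put $a=c_0\kappa$ and $\omega=c_0/\sqrt N$, so that $\omega\le c_0/H\le a$. Define
$$z_0=0,\qquad z_{t+1}=1+(1+\omega)\big(z_t+a|\sin\pi z_t|\big),$$
where $\pi$ now denotes the number. By induction, $z_t\le2t$ and
$$D_t=1+\omega z_t+(1+\omega)a|\sin\pi z_t|\in[1,2].$$
It follows that $|D_{t+1}-D_t|\le4a$.

Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$. Set
$$G(\theta)=\theta_2+a\sin(\pi\theta_2)\sum_{t=1}^H\operatorname{sign}(\sin\pi z_t)\,\chi(\theta_2-z_t).$$
The summands have disjoint supports. Therefore $G(t,t)=t$ and $G(t,z_t)=z_t+a|\sin\pi z_t|$, so (8) holds. The first three derivatives of $G-\theta_2$ are $O(a)$.

Use interpolation (10). For small $c_0$, all slopes of $f$ lie in $[0,1]$, and all second and third derivatives are at most $Ca\le\kappa/16$ in absolute value. Lemma B.1 gives $L=6$ and curvature at most $\kappa$.

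**The drift.** Put $\eta=\omega H/2\le1/2$. During the last $H'=\lfloor H/2\rfloor$ steps before time $H$,
$$\Delta_{t+1}\ge\Delta_t+2a\operatorname{dist}(\Delta_t,\mathbb Z)+\eta .$$
Define
$$A(u)=\eta\,\frac{(1+2a)^u-1}{2a},\qquad x=\frac{\log(1+a/\eta)}{\log(1+2a)}\ge1,$$
so that $A(x)=1/2$. Within these $H'$ steps, $\Delta$ leaves each half-integer cell after at most $\lceil x\rceil$ steps:

- In $[j,j+\frac12)$, the quantity $\Delta-j$ is at least $A(i)$ after $i$ steps in the cell.
- In $[j+\frac12,j+1)$, the quantity $j+1-\Delta+\eta/(2a)$ is multiplied by at most $1-2a\le(1+2a)^{-1}$ at each step. It starts at most $1/2+\eta/(2a)$, and the cell is left when it reaches $\eta/(2a)$.

If $H'\ge\lceil x\rceil$, then
$$\Delta_H\ge\frac12\Big\lfloor\frac{H'}{\lceil x\rceil}\Big\rfloor\ge\frac{H'}{8x}\ge\frac{c\,aH}{\log(1+a/\eta)} .$$
Otherwise $H'<x$. Then either $\Delta_H\ge1/2$, or $\Delta$ has stayed in $[0,1/2)$. In both cases $\Delta_H\ge A(H')$, and the AM–GM inequality gives
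$$A(H')\ge\eta H'(1+2a)^{(H'-1)/2}\ge c\,\eta He^{caH}.$$
Substituting $a=c_0\kappa$ and $\eta=c_0H/(2\sqrt N)$ yields $\Delta_H\ge c\,\Phi(c\kappa,H/\sqrt N)$. ∎

## Appendix C Proof of Theorem 7.3

Since $2\le H\le N\le e^{cH}$, taking $c$ small lets us assume that $H$ exceeds any given absolute constant.

### C.1 Without Positivity

We use a multiplier that is bounded away from one at first and then approaches one slowly enough to keep the curvature small.

Fix a smooth positive function $M$ with $M(u)=u^2$ for $u\le-1$ and $M(u)=2/u$ for $u\ge1$. Put
$$W=H^{2/3},\qquad u(t)=\frac{t-H/2}{W},\qquad m(t)=\frac{M(u(t))}{W}.$$
On $[0,H+1]$ we have $m\le1$, $|m'|\le C/H$ and $|m''|\le C/H^2$. On $[0,H/4]$ we have $m\ge1/16$. In the construction of Section B.1, take
$$G(\theta)=\theta_1+\frac{1+m(\theta_1)}{1+\omega}\,(\theta_2-\theta_1).$$
Then $G(t,t)=t$. On $\Theta$, its gradient is $O(1)$ and its Hessian is $O(1/H)$. Recursion (8) becomes $\Delta_{t+1}=(1+m(t))\Delta_t+\omega t$. Writing $\Gamma_t=\prod_{j<t}(1+m(j))$, we get
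$$\Delta_t=\omega\,\Gamma_t\sum_{s<t}\frac{s}{\Gamma_{s+1}}.$$
Since $\Gamma_t\ge(17/16)^{\min(t,H/4)}$, the sum lies in $[1/4,C]$ for $2\le t\le H+1$.

Choose $\omega$ so that $\Delta_H=c_1H$, where $c_1\le1$ is a small absolute constant. Then $\omega\le4H(17/16)^{-H/4}$. Hence $\omega\le\min\{H^{-2},1/(3\sqrt N)\}$ for $N\le e^{cH}$.

It remains to bound $D_t$ and its increments. Let $t_0=\lceil H/2\rceil$, and compare sums with integrals. Using $\log(1+m)=m+O(m^2)$ after $t_0$, and $\log(1+m)\ge m/2$ before it, we obtain
$$\log\frac{\Gamma_t}{\Gamma_{t_0}}=2\log(1+u(t))+O(1)\quad(t\ge t_0),\qquad\log\frac{\Gamma_t}{\Gamma_{t_0}}\le-\frac{|u(t)|^3}{6}+O(1)\quad(t<t_0).$$
Let $g(u)=(1+u)^2$ for $u\ge0$ and $g(u)=e^{-|u|^3/6}$ for $u<0$. Since $u(H)=H^{1/3}/2$,
$$\Delta_t\le Cc_1H^{1/3}g(u(t)).$$
The explicit tails of $M$ give
$$M(u)g(u)\le C(1+u_+),\qquad g(u)\sup_{|u'-u|\le1}\big(|M'(u')|+M(u')^2\big)\le C .$$
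The first inequality implies $m(t)\Delta_t\le Cc_1$. Thus $D_t=1+m(t)\Delta_t+\omega t\in[1,2]$ for small $c_1$. The second implies
$$|D_{t+1}-D_t|\le|m(t+1)-m(t)|\Delta_{t+1}+m(t)^2\Delta_t+\omega(t+1)\le\frac{CH^{1/3}}{W^2}+\frac2H\le\frac CH .$$
Use interpolation (10). Lemma B.1(b) and (c) give (3) with an absolute constant and curvature $O(1/H)$. The pair is hard at level $c_1H/8$. ∎

### C.2 Without a Reward Floor

Keep $\Theta$, the actions and the policies of Section B.1. Put $\omega=1/(16N)$ and $G(u)=u+\tanh u$, and define
$$z_0=0,\qquad z_{t+1}=\omega t+(1-\omega)G(z_t).$$
By induction this sequence is nondecreasing, and its increments up to time $H$ are at most $2$. Let $Y(t)=G(z_t)$ for $t\le H$. Then $Y(0)=Y(1)=0$, and the increments of $Y$ lie in $[0,4]$. Continue $Y$ with constant increments and interpolate by (9).

The states are $s_0,e,o,y,w_1,\dots,w_H$, and the reward is $r=f_{(1,0)}\in[0,1]$.

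| Pair $x$ | $f_\theta(x)$ | Next state |
|---|---|---|
| $(s,1)$, any $s$; also $(e,0)$ | $\theta_1/4$ | $e$ |
| $(s,2)$, any $s$; also $(s_0,0)$ | $\theta_2/4$ | $e$ with probability $\iota\omega$, otherwise $y$ |
| $(o,0)$ | $0$ | $o$ |
| $(y,0)$ | $G(\theta_2)/4$ | $o$ if $\iota=0$, and $w_1$ if $\iota=1$ |
| $(w_k,0)$ | $[Y(\theta_1+k)-Y(k)]/4$ | $w_{\min(k+1,H)}$ |

Summing rewards and applying the Bellman equation in the second row gives $q_t=f_{(t,\iota z_t)}$. Each $f_\theta(x)$ is a function of one coordinate with slope in $[0,2]$. As in Lemma B.1, Assumptions 5.4 and 5.5 hold with $L=12$. The data laws are within total variation distance $N\omega=1/16$, and the policy values differ by $z_H/4$.

Finally, $z_2=\omega$. While $z_t\le1$, we have $z_{t+1}\ge(1-\omega)(1+\tanh1)z_t\ge3z_t/2$. Once $z_t\ge1$, we have $z_{t+1}-z_t\ge(1-\omega)\tanh1-2H\omega\ge1/2$. Hence $z_H\ge(H-C\log N)/2\ge H/4$ for $N\le e^{cH}$. Lemma D.3 completes the proof. ∎

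## Appendix D Technical Lemmas

We use three standard facts.

**Lemma D.1 (Azuma–Hoeffding).** *If $X_1,\dots,X_N$ are martingale differences with $|X_n|\le B$, then for every $\Lambda>0$,*
$$\mathbb P\Big(\Big|\frac1N\sum_nX_n\Big|>B\sqrt{2\Lambda/N}\Big)\le2e^{-\Lambda}.$$

**Lemma D.2 (Chernoff).** *If $X_1,\dots,X_K$ are i.i.d. in $[0,1]$ with mean $m$, then*
$$\mathbb P\Big(\frac1K\sum_kX_k\le\frac m4\Big)\le e^{-Km/4}.$$

**Lemma D.3 (Le Cam and Pinsker).** *Suppose that two data laws have total variation distance at most $1/2$ and that their target values differ by $2\ell$. Then every estimator has error at least $\ell$ with probability at least $1/4$ under one of them. The total variation condition holds whenever their relative entropy is at most $1/2$.*
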